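\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\uH}{u_{\rm H}}
\newcommand{\QH}{Q_{\rm H}}

\title{Roundoff Bias in Mixed Precision Training of Neural SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed precision solvers for neural ODEs evaluate the network with unit roundoff $u$ and accumulate with a smaller unit roundoff $\uH$. Celledoni, Owren, Ruthotto, and Yang showed that states, adjoints, and gradients then have errors $O(u)$ for step sizes $h\gtrsim \uH/u$, and they proposed an extension to neural stochastic differential equations (SDEs). We show that the gradient bound fails for the direct extension of their scheme to the Euler--Maruyama method, and we determine what replaces it. We assume bounded smooth coefficients, no overflow or underflow, and $h\ge 8\uH/u$. The root mean square gradient error is then $O(u+u^2/\varepsilon)$ for nondegenerate additive noise of size $\varepsilon$, and $O(u/\sqrt h)$ for general noise when $h\ge u^2$. Under round-to-nearest both orders are attained, for powers of two $h\le 1/8$ and $\varepsilon\in[u\sqrt h,1]$, even with exact accumulation. The extra error is a bias, and it already occurs for a scalar Ornstein--Uhlenbeck process with weak noise. States and forward-mode derivatives keep the accuracy $O(u)$, and stochastic rounding in the backward pass restores it for the gradient.
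\end{abstract}

\section{Introduction}

Mixed precision training lowers the cost of deep learning by running the expensive operations in a short floating-point format and keeping sums in a longer one~\cite{Micikevicius}. Continuous-time models put this principle to a hard test, because the number of low-precision evaluations grows as the step size $h$ decreases.

For neural ODEs the principle holds up. Celledoni, Owren, Ruthotto, and Yang~\cite{CORY} cast the state and the adjoint to low precision before each network evaluation and accumulate the results in high precision. They bound the errors in the state, the adjoint, and the gradient by $O(u)+O(\uH/h)$, where $u$ and $\uH$ are the low and high unit roundoffs. The cost of the low precision is therefore independent of the number of steps. They name neural SDEs as a next target for the framework.

At first sight the bound should carry over. In an SDE solver the evaluation errors are multiplied by Brownian increments of size $\sqrt h$, but these have random signs. In the forward pass, an Euler--Maruyama step commits its evaluation error before the increment is drawn, so the contributions cancel. In the backward pass, the adjoint depends on the increment that multiplies it. The question is whether its \emph{rounding error} can be correlated with that increment strongly enough to matter.

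We show that it can, and that the combination of two precisions creates the correlation. Suppose a stable equilibrium lies between two low-precision numbers. The accumulator is then driven to the rounding threshold between them, where the cast acts as a relay and reacts to very small increments. The adjoint is driven to a threshold too, and its cast copies the switching pattern of the state. Our contributions are as follows. They hold for $h\ge 8\uH/u$ and under the regularity assumptions of Section~\ref{sec:analysis}.
\begin{enumerate}
\item \textbf{Lower bound}: For a scalar Ornstein--Uhlenbeck process with noise amplitude $\varepsilon\in[u\sqrt h,u]$, and with $h\le1/8$ and $\varepsilon$ powers of two, the computed gradient has bias at least $u^2/(24\varepsilon)-O(u)$. The proof concerns actual round-to-nearest arithmetic and uses no statistical model of roundoff.
\item \textbf{Matching upper bounds}: The gradient error is $O(u+u^2/\varepsilon)$ for nondegenerate additive noise of size $\varepsilon$, and $O(u/\sqrt h)$ for general noise if $h\ge u^2$.
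\item \textbf{Methods that keep the ODE bound}: Forward-mode differentiation has error $O(u)$. So does backpropagation if the backward pass is rounded stochastically.
\end{enumerate}

Section~\ref{sec:background} reviews related work. Section~\ref{sec:scheme} defines the scheme and the example, Section~\ref{sec:analysis} contains the results and proofs, and Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{sec:heun} shows that with Heun's method the same mechanism corrupts the state itself.

\section{Background}\label{sec:background}

\paragraph{Notation.}
The maps $Q$ and $\QH$ round componentwise to the nearest number of a low- and a high-precision binary format, with ties to even. Their unit roundoffs $u\le 1/8$ and $\uH$ are powers of two, so $1$ and $1+2u$ are adjacent low-precision numbers. We also allow $\uH=0$, which means exact accumulation. We ignore overflow and underflow. We write $|\cdot|$ for Euclidean and operator norms, $\|X\|_r=(\E|X|^r)^{1/r}$, and $\varphi$ for the standard normal density.

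\paragraph{Neural SDEs.}
A neural SDE has the form
\[
dY=f_0(t,Y,\theta)\,dt+\sum_{k=1}^m f_k(t,Y,\theta)\,dW^k,\qquad Y(0)=y_0\in\R^d,\quad 0\le t\le T,
\]
where the $f_k$ are networks with weights $\theta$ and $W$ is a Brownian motion. Pathwise gradients are computed with discrete or continuous adjoints~\cite{GG,Kidger,Leburu}. Like~\cite{CORY}, we differentiate the discretized problem and compare with the same discretization in exact arithmetic.

\paragraph{Roundoff in ODE and SDE solvers.}
The closest work is~\cite{CORY}. Forward error bounds $O(u)$ for mixed precision Runge--Kutta and Adams--Bashforth methods appear in~\cite{AlSayed}. For SDEs, Arciniega and Allen~\cite{AA} and Giles and Sheridan-Methven~\cite{GSM} study Euler--Maruyama paths computed in a single format. Under probabilistic models of roundoff they obtain upper bounds of order $u/\sqrt h$, whose leading source is the rounding of the accumulator. Our lower bound has the same order but a different cause, since it holds for exact accumulators. Morkisz and Przyby{\l}owicz~\cite{MP} and Baranek et al.~\cite{Baranek} show that coefficient errors of size $u$ perturb Euler--Maruyama states by $O(u)$. The state estimate below is essentially theirs. These SDE analyses do not treat adjoints, and we know of no earlier lower bound of the kind proved here.

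\paragraph{Tools.}
Chattering under quantized feedback is classical in control theory; see, e.g.,~\cite{Delchamps}. Our lower bound uses a discrete form of Tanaka's formula. It reflects the fact that forward and backward stochastic integrals of a step function differ by a local time~\cite{FPS}. The upper bound for additive noise follows F\"ollmer's idea of controlling time reversal by relative entropy~\cite{Follmer}. That stochastic rounding makes linear computations, and in particular backpropagation, unbiased is known~\cite{Chen,CHM}.

\section{Mixed Precision Training of Neural SDEs}\label{sec:scheme}

Let $t_i=ih$ with $Nh=T$, let $\Delta W_i=W(t_{i+1})-W(t_i)$, and put $\Delta_i=(\Delta_i^0,\dots,\Delta_i^m)=(h,\Delta W_i)$. Let $\F_i$ be generated by $\Delta W_0,\dots,\Delta W_{i-1}$. We suppress $\theta$, and sums over $k$ run from $0$ to $m$. The Euler--Maruyama states and the loss, with running cost $R$ and terminal cost $C$, are
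\[
y_{i+1}=y_i+\sum_k f_k(t_i,y_i)\Delta_i^k,\qquad L=h\sum_{i<N}R(y_i)+C(y_N).
\]
Backpropagation starts from $a_N=\nabla C(y_N)$ and $g_N=0$, and obtains $g_0=\nabla_\theta L$ from
\[
a_i=a_{i+1}+h\nabla R(y_i)+\sum_k D_yf_k(t_i,y_i)^\top a_{i+1}\Delta_i^k,\qquad
g_i=g_{i+1}+\sum_k D_\theta f_k(t_i,y_i)^\top a_{i+1}\Delta_i^k .
\]

Let $\tilde f_k$, $\nabla\tilde R$, and $\nabla\tilde C$ be the implemented versions of $f_k$, $\nabla R$, and $\nabla C$. Let $\tilde A_k(t,y,a)$ and $\tilde B_k(t,y,a)$ be low-precision routines for the products $D_yf_k^\top a$ and $D_\theta f_k^\top a$. The casts of $y$, $a$, and $\theta$ are part of these routines. As in~\cite{CORY}, their outputs are multiplied by the step and accumulated in high precision. We round each update once:
\begin{align}
\tilde y_{i+1}&=\QH(z_{i+1}),\qquad z_{i+1}=\tilde y_i+\sum_k\tilde f_k(t_i,\tilde y_i)\Delta_i^k,\label{eq:fwd}\\
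\tilde a_i&=\QH\Big(\tilde a_{i+1}+h\nabla\tilde R(\tilde y_i)+\sum_k\tilde A_k(t_i,\tilde y_i,\tilde a_{i+1})\Delta_i^k\Big),\label{eq:adj}\\
\tilde g_i&=\QH\Big(\tilde g_{i+1}+\sum_k\tilde B_k(t_i,\tilde y_i,\tilde a_{i+1})\Delta_i^k\Big).\label{eq:grad}
\end{align}
Here $\tilde y_0=z_0=y_0$ is a high-precision vector, $\tilde a_N=\nabla\tilde C(\tilde y_N)$, and $\tilde g_N=0$. The dynamic adjoint scaling of~\cite{CORY} uses powers of two, so it has no effect when overflow and underflow are absent.

For comparison we also consider forward-mode differentiation. Define matrices $J_k(t,y)$, acting on perturbations of the state, the weights, and the loss, by
\[
J_k(\delta y,\delta\theta,\delta\ell)=\big(D_yf_k\,\delta y+D_\theta f_k\,\delta\theta,\;0,\;\mathbf 1_{k=0}\,\nabla R\cdot\delta y\big).
\]
Put $P_i=I+\sum_kJ_k(t_i,y_i)\Delta_i^k$ and $\Psi_{j,i}=P_{i-1}\cdots P_j$, with $\Psi_{j,j}=I$. The vectors $p_i=(a_i,g_i,1)$ satisfy $p_i=P_i^\top p_{i+1}$, and the derivative of $L$ in a unit direction $v=(\delta y,\delta\theta,0)$ is $p_N\cdot\Psi_{0,N}v$. Write $\tilde p_i=(\tilde a_i,\tilde g_i,1)$. Given routines $\tilde J_k(t,y,v)$ for $J_k(t,y)v$, the forward mode returns $\tilde p_N\cdot\tilde v_N$, where
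\begin{equation}\label{eq:tan}
\tilde v_0=\QH(v),\qquad \tilde v_{i+1}=\QH\Big(\tilde v_i+\sum_k\tilde J_k(t_i,\tilde y_i,\tilde v_i)\Delta_i^k\Big).
\end{equation}

\begin{example}\label{ex:ou}
Let $\theta=(b,\sigma)$ and $\alpha\in\{0,1\}$, and consider
\[
dY=(1+b-Y)\,dt+\sigma\,dW,\qquad y_0=1+\alpha u,\qquad R(y)=\tfrac12y^2,\qquad C(y)=(1+\alpha u)\,y .
\]
The weights are low-precision numbers $b\in[u/2,3u/2]$ and $\sigma=\varepsilon>0$. The equilibrium thus lies in the middle half of the gap between $1$ and $1+2u$. The terminal gradient is given in high precision, as in~\cite{CORY}. Every other routine casts its arguments, evaluates its formula, and rounds the result. With $q_i=Q(\tilde y_i)$, and with $g$ now denoting only the derivative with respect to $\sigma$, the scheme is
\begin{equation}\label{eq:ou}
\begin{aligned}
z_{i+1}&=\tilde y_i+hQ(1-q_i+b)+\varepsilon\Delta W_i,\\
\tilde a_i&=\QH\big(\tilde a_{i+1}+h(q_i-Q(\tilde a_{i+1}))\big),\\
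\tilde g_i&=\QH\big(\tilde g_{i+1}+Q(\tilde a_{i+1})\Delta W_i\big).
\end{aligned}
\end{equation}
The main theorem uses $\alpha=0$, so the state and the adjoint start at the representable number $1$ and reach the rounding threshold by themselves. The choice $\alpha=1$ skips this transient and gives better constants in Corollary~\ref{cor:bf16}. In the \emph{truncated} example, the drift and $R$ are multiplied by a fixed smooth compactly supported function that equals $1$ on $[-2,2]$.
\end{example}

\section{Roundoff Error Analysis}\label{sec:analysis}

Throughout this section
\begin{equation}\label{eq:step}
8\uH/u\le h\le 1 .
\end{equation}
Up to a constant, this is the range in which~\cite{CORY} obtains errors $O(u)$ for ODEs. The letter $K$ denotes constants that depend only on $T$, the dimensions, and the constant $M$ below. Its value may change from line to line.

\begin{assumption}\label{ass:general}
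There is $M\ge1$ such that $|y_0|\le M$ and the following hold.
\begin{enumerate}
\item \textbf{Regularity}: The functions $f_k$, $D_yf_k$, $D_\theta f_k$, $\nabla R$, and $\nabla C$ are bounded by $M$ and $M$-Lipschitz in $y$, uniformly in $t$.
\item \textbf{Accuracy of the routines}: All routines are Borel functions. The errors of $\tilde f_k$, $\nabla\tilde R$, and $\nabla\tilde C$ are at most $Mu$. Those of $\tilde A_k$ and $\tilde B_k$ are at most $Mu|a|$, and that of $\tilde J_k$ is at most $Mu|v|$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Additive noise of size $\varepsilon$]\label{ass:additive}
We have $m=d$ and $0<\varepsilon\le1$. For $k\ge1$, the functions $f_k$, $\tilde f_k$, and $\tilde B_k$ do not depend on $y$, and $\tilde A_k=0$. The matrices $G_i=(\tilde f_1(t_i),\dots,\tilde f_d(t_i))$ have all singular values in $[\varepsilon,M\varepsilon]$.
\end{assumption}

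The truncated Example~\ref{ex:ou} satisfies both assumptions with an absolute constant $M$.

The routines are deterministic unless we say otherwise. We call the backward pass \emph{unbiased} if $\tilde A_k$ and $\tilde B_k$ also use random bits, fresh at each step and independent of $W$, if they obey the above error bounds for all values of the bits, and if their means are linear in $a$. The means are linear when the cast of $a$ and the operations that depend on $a$ are rounded stochastically. Weights and activations may still be rounded to nearest.

\begin{theorem}[Main result]\label{thm:main}
Let~\eqref{eq:step} and Assumption~\ref{ass:general} hold.
\begin{enumerate}
\item \emph{Lower bound.} Let $h\le1/8$ and $\varepsilon\in[u\sqrt h,u]$ be powers of two. In the truncated Example~\ref{ex:ou} with $\alpha=0$ and $T=16$,
\[
\E(\tilde g_0-g_0)\ge\frac{u^2}{24\,\varepsilon}-Ku
\]
for every admissible $b$, where $K$ is an absolute constant.
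\item \emph{Additive noise.} Under Assumption~\ref{ass:additive}, $\max_i\|\tilde a_i-a_i\|_2\le Ku$ and
\[
\|\tilde g_0-g_0\|_2\le K\big(u+u^2/\varepsilon\big).
\]
\item \emph{General noise.} If $h\ge u^2$, then $\max_i\|\tilde a_i-a_i\|_2+\|\tilde g_0-g_0\|_2\le Ku/\sqrt h$.
\item \emph{Errors of order $u$.} The states and the forward-mode derivative have $L^2$ errors at most $Ku$. If the backward pass is unbiased, so do the adjoints and the gradient.
\end{enumerate}
For $T=16$, a sufficiently large absolute $M$, and powers of two $h\le1/8$, the following bounds are attained up to absolute constant factors under round-to-nearest: the gradient bound in item~2, for every power of two $\varepsilon\in[u\sqrt h,1]$, and both bounds in item~3.
\end{theorem}

For additive noise, the ODE bound therefore survives when $\varepsilon\gtrsim u$ and deteriorates like $u^2/\varepsilon$ below that level. A wider accumulator does not help. If $\uH\le u^3/8$, then $h=\varepsilon=u^2$ is admissible and the worst-case error is of order one, which is the size of the exact pathwise gradient in the example. This does not contradict~\cite{CORY}, because the increment function $h^{-1}\sum_kf_k\Delta_i^k$ of an SDE is not bounded uniformly in $h$.

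\subsection{Lower bound}

In this subsection we consider Example~\ref{ex:ou}, truncated or not, with $h\le1/8$ a power of two and $\varepsilon\in[u\sqrt h,u]$. Put
\[
\kappa=\frac{\varepsilon}{u\sqrt h}\ge1,\qquad \xi_i=\frac{\Delta W_i}{\sqrt h},\qquad W^*=\max_i|W(t_i)|,\qquad \Omega_0=\{\varepsilon W^*\le u/4\}.
\]
By the reflection principle,
\begin{equation}\label{eq:bad}
\Prob(\Omega_0^c)\le2\exp\big(-u^2/(32\,T\varepsilon^2)\big).
\end{equation}
Let $\eta=5/8$. If $b=u$, we may instead take $\eta=\uH/(hu)$.

\begin{lemma}[Chattering of the state]\label{lem:chatter}
There are $\F_i$-measurable signs $s_i\in\{\pm1\}$ with $\beta_i:=\E[s_{i+1}\xi_i\mid\F_i]\ge0$ and the following properties.
\begin{enumerate}
\item[(a)] On $\Omega_0$ we have $q_i=1+u(1+s_i)$ for all $i$.
\item[(b)] On $\Omega_0$ the counts $\nu_n=\#\{i:n\le i<N,\ s_i=1\}$ satisfy $2h\nu_n\ge\frac38(T-t_n)-3$.
\item[(c)] For each $n\le N$ there is a random variable $U_n$ with $\E U_n=0$ and $\E U_n^2\le n$ such that
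\[
\sum_{i<n}\beta_i\ge\frac{(1-\eta)n-(1-\alpha)/h-1/8-\kappa U_n}{\kappa+1/\varphi(1+\eta)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal I=[1-u/2,1+2u]$ and $\tau=1+u+\uH$. Set $s(z)=-1$ for $z\le\tau$ and $s(z)=1$ for $z>\tau$. For $z\in\mathcal I$ we have $Q(\QH(z))=1+u(1+s(z))$ and $|\QH(z)-z|\le\uH\le hu/8$. The computed drift equals $b\in[u/2,3u/2]$ below $\tau$ and $Q(b-2u)\in[-3u/2,-u/2]$ above $\tau$. Hence, whenever $z_i\in\mathcal I$,
\begin{equation}\label{eq:relay}
z_{i+1}=z_i-hu\,D(z_i)s(z_i)+\varepsilon\Delta W_i
\end{equation}
for a Borel function $D:\mathcal I\to[1-\eta,1+\eta]$. Extend $D$ by the value $1$ outside $\mathcal I$. Let $z_i^*$ solve~\eqref{eq:relay} for all $i$ with $z_0^*=z_0$, and put $s_i=s(z_i^*)$. Note that $s_0=-1$.

(a) On $\Omega_0$ the noise contributes at most $u/2$ over any interval of time. If $s_0=\dots=s_i=-1$, then the drift has always been positive, so $1-u/2\le z_i^*\le\tau$. Otherwise let $j<i$ be the last index with $s_j\ne s_i$. The drift in step $j$ is at most $2hu$ in size, and in the later steps it points towards $\tau$. Thus $|z_i^*-\tau|\le2hu+u/2\le3u/4$. In both cases $z_i^*\in\mathcal I$, so $z_i=z_i^*$ for all $i$ by induction.

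(b) The interval $\mathcal I$ has length $5u/2$. Summing~\eqref{eq:relay} on $\Omega_0$ gives
\[
\tfrac52u\ge z_N-z_n\ge hu\big(\tfrac38(N-n-\nu_n)-\tfrac{13}8\nu_n\big)-\tfrac12u ,
\]
which is the claim.

(c) Put $x_i=(z_i^*-\tau)/(hu)$ and $\bar x_i=x_i-D(z_i^*)s_i$, so that $x_{i+1}=\bar x_i+\kappa\xi_i$. Gaussian integration gives
\begin{equation}\label{eq:gauss}
\beta_i=2\varphi(\bar x_i/\kappa),\qquad
\E\big[|x_{i+1}|\mid\F_i\big]=|\bar x_i|+2\kappa\,\E\big[(\xi_i-|\bar x_i|/\kappa)_+\mid\F_i\big]\le|\bar x_i|+\kappa\beta_i .
\end{equation}
If $|x_i|\ge D(z_i^*)$, then $|\bar x_i|\le|x_i|-(1-\eta)$. Otherwise $|\bar x_i|\le1+\eta$. Since $\kappa\ge1$, we then have $\beta_i\ge2\varphi(1+\eta)$, and so $|\bar x_i|+(1-\eta)\le2\le\beta_i/\varphi(1+\eta)$. In both cases
\begin{equation}\label{eq:tanaka}
\E\big[|x_{i+1}|\mid\F_i\big]\le|x_i|-(1-\eta)+\big(\kappa+1/\varphi(1+\eta)\big)\beta_i .
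\end{equation}
Define $\kappa U_n=\sum_{i<n}\big(|x_{i+1}|-\E[|x_{i+1}|\mid\F_i]\big)$. Its terms are martingale differences with variance at most $\kappa^2$. Now sum~\eqref{eq:tanaka} over $i<n$, and use $|x_n|\ge0$ and $|x_0|\le(1-\alpha)/h+1/8$.
\end{proof}

Thus the cast state is correlated with the preceding increment, at an average level of order at least $1/\kappa$. Next we show that, after a transient, the cast adjoint equals the cast state.

\begin{lemma}[Locking of the adjoint]\label{lem:lock}
Let $\bar\nu=(1-\alpha)/(2h)$. On $\Omega_0$,
\[
\begin{array}{lll}
\tilde a_i=1+\alpha u+2hu\,\nu_i, & Q(\tilde a_i)=1, & \text{if }\nu_i\le\bar\nu,\\[2pt]
\tilde a_i=1+u+h(q_i-1), & Q(\tilde a_i)=q_i, & \text{if }\nu_i>\bar\nu .
\end{array}
\]
\end{lemma}

\begin{proof}
All listed values of $\tilde a_i$ are multiples of $2hu$ in $[1,2)$. They are high-precision numbers by~\eqref{eq:step}, so $\QH$ does not change them. The values of $Q(\tilde a_i)$ follow because $Q=1$ on $[1,1+u]$ and $Q(1+u+2hu)=1+2u$.

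We use backward induction in~\eqref{eq:ou}, starting from $\nu_N=0$. If $\nu_{i+1}\le\bar\nu$, then $\tilde a_i=\tilde a_{i+1}+h(q_i-1)$, and the added term is $2hu$ or $0$ according as $s_i=1$ or $s_i=-1$. This gives the first line if $\nu_i\le\bar\nu$. If $\nu_i>\bar\nu$, it gives the second line, because $\bar\nu$ is an integer and hence $\tilde a_{i+1}=1+u$. Finally, if $\nu_{i+1}>\bar\nu$, then
\[
\tilde a_i=1+u+h(q_{i+1}-1)+h(q_i-q_{i+1})=1+u+h(q_i-1).\qedhere
\]
\end{proof}

Let $\gamma_j$ be the value of $\tilde g_j$ obtained by omitting $\QH$ in~\eqref{eq:grad}. For any problem we have $|\tilde g_j-\gamma_j|\le(1+\uH)|\tilde g_{j+1}-\gamma_{j+1}|+\uH|\gamma_j|$, and therefore
\begin{equation}\label{eq:acc}
|\tilde g_0-\gamma_0|\le\uH\sum_{j<N}(1+\uH)^j|\gamma_j|\le\big(e^{N\uH}-1\big)\max_j|\gamma_j|,\qquad N\uH\le Tu/8 .
\end{equation}

\begin{lemma}[Gradient bias]\label{lem:bias}
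Let $\alpha=0$ and $T=16$. There is a random variable $Z\ge0$, with $\|Z\|_2$ bounded by an absolute constant, such that
\[
\tilde g_0-g_0\ge\frac{u^2}{24\,\varepsilon}-uZ\qquad\text{on }\Omega_0 .
\]
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{eq:S}
S_l=\sum_{i<l}(1+s_{i+1})\Delta W_i=\sqrt h\sum_{i<l}\beta_i+V_l .
\end{equation}
Here $V$ is a martingale with $\E V_N^2\le4T$, so $V^*=\max_l|V_l|$ satisfies $\|V^*\|_2\le16$ by Doob's inequality.

We now work on $\Omega_0$ and set $n=5/h$. By Lemma~\ref{lem:chatter}(b), $2h\nu_n\ge9/8$. Hence the largest index $l$ with $\nu_l>\bar\nu$ satisfies $l\ge n$. By Lemma~\ref{lem:lock}, $Q(\tilde a_i)$ equals $1+u(1+s_i)$ for $i\le l$ and $1$ for $i>l$. It follows that
\[
\gamma_j=W(T)-W(t_j)+u\big(S_l-S_{\min(j,l)}\big).
\]
Put $\Gamma=u\sqrt h\sum_{i<l}\beta_i$. Since $\beta_i\ge0$,
\[
\gamma_0\ge W(T)+\Gamma-uV^*,\qquad|\gamma_j|\le\Gamma+2W^*+2uV^* .
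\]
In~\eqref{eq:acc} we have $e^{N\uH}-1\le e^{2u}-1\le3u\le3/8$. Thus
\begin{equation}\label{eq:comp}
\tilde g_0\ge W(T)+\tfrac58\Gamma-u(6W^*+2V^*).
\end{equation}
We apply Lemma~\ref{lem:chatter}(c) with $\eta=5/8$. The deterministic part of the numerator is at least $3/(4h)$. The denominator lies between $\kappa$ and $11\kappa$, because $1/\varphi(13/8)<10$. As $l\ge n$, we get
\begin{equation}\label{eq:Gamma}
\Gamma\ge u\sqrt h\Big(\frac3{44\,\kappa h}-|U_n|\Big)=\frac{3u^2}{44\,\varepsilon}-u\sqrt h\,|U_n| .
\end{equation}

It remains to bound the exact gradient. The exact states are
\[
y_i=1+b\big(1-(1-h)^i\big)+\varepsilon\sum_{j<i}(1-h)^{i-1-j}\Delta W_j .
\]
By Abel summation the last term is at most $2\varepsilon W^*\le u/2$ in size. Hence $|y_i-1|\le2u$, and the truncation is inactive. From $a_N=1$ and $a_i=(1-h)a_{i+1}+hy_i$ we get $|a_i-1|\le2u$ and $|a_i-a_{i+1}|\le4hu$. Summation by parts gives
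\[
g_0=\sum_{i<N}a_{i+1}\Delta W_i=W(T)+\sum_{0<i<N}(a_i-a_{i+1})W(t_i)\le W(T)+64\,uW^* .
\]
We combine this with~\eqref{eq:comp} and~\eqref{eq:Gamma}. Since $\frac58\cdot\frac3{44}>\frac1{24}$, the lemma holds with $Z=70W^*+2V^*+\sqrt h\,|U_n|$.
\end{proof}

\begin{remark}\label{rem:product}
An implementation may also form the product in the last line of~\eqref{eq:ou} in low precision, as $Q(Q(\tilde a_{i+1})Q(\Delta W_i))$. Lemma~\ref{lem:bias} then holds with $72$ in place of $24$. Indeed, the summand is now $Q(\Delta W_i)+u(1+s_{i+1})\psi(\Delta W_i)$ for $i<l$ and $Q(\Delta W_i)$ for $i\ge l$, where
\[
\psi(w)=\frac{Q((1+2u)Q(w))-Q(w)}{2u}.
\]
This function is odd. For $w>0$ the number $(1+2u)Q(w)$ is at least the successor of $Q(w)$, which gives $\psi(w)\ge w/3$, and the relative error bound gives $\psi(w)\le2w$. So $(1+s_{i+1})\psi(\Delta W_i)$ has conditional mean $\E[|\psi(\Delta W_i)|\mathbf 1_{\kappa|\xi_i|>|\bar x_i|}\mid\F_i]\ge\sqrt h\beta_i/3$ and variance at most $16h$. The sums of $Q(\Delta W_i)-\Delta W_i$ form a martingale of norm at most $u\sqrt T$. The rest of the proof is unchanged.
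\end{remark}

\subsection{Upper bounds}

We will use the following standard estimate. Let $r\in\{2,4\}$, let $X_j$ be $\F_j$-measurable, and let $X_{i+1}=X_i+\sum_k c_{k,i}\Delta_i^k$ for $i\ge j$, where $c_{k,i}$ is $\F_i$-measurable and $|c_{k,i}|\le K|X_i|+\rho_i$. Then
\begin{equation}\label{eq:stab}
\max_{i\ge j}\|X_i\|_r\le K\Big(\|X_j\|_r+\max_i\|\rho_i\|_r\Big),
\end{equation}
and the same holds for norms conditional on $\F_j$. To see this, apply Minkowski's inequality for $k=0$ and Burkholder's inequality for $k\ge1$. They give $\|X_n\|_r^2\le K\|X_j\|_r^2+Kh\sum_{j\le i<n}(\|X_i\|_r^2+\|\rho_i\|_r^2)$, and the discrete Gronwall lemma gives~\eqref{eq:stab}.

\begin{lemma}[Forward errors]\label{lem:forward}
Under Assumption~\ref{ass:general}, $\|\tilde y_i-y_i\|_4\le Ku$. Moreover, let $w_j$ be a fixed unit vector, and for $i\ge j$ let
\[
w_{i+1}=w_i+\sum_k\big(J_k(t_i,\tilde y_i)w_i+\omega_{k,i}\big)\Delta_i^k ,
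\]
where $\omega_{k,i}$ is $\F_i$-measurable and $|\omega_{k,i}|\le Ku|w_i|$. Then $\E[|w_i|^4\mid\F_j]\le K$ and $\|w_i-\Psi_{j,i}w_j\|_2\le Ku$.
\end{lemma}

\begin{proof}
We include $(\QH(z_i)-z_i)/h$ in the drift. By~\eqref{eq:step}, the recursion~\eqref{eq:fwd} becomes
\begin{equation}\label{eq:z}
z_{i+1}=z_i+\sum_k\big(f_k(t_i,z_i)+\rho_{k,i}(z_i)\big)\Delta_i^k,\qquad|\rho_{k,i}(z)|\le Ku(1+|z|).
\end{equation}
Estimate~\eqref{eq:stab} gives first $\|z_i\|_4\le K$ and then $\|z_i-y_i\|_4\le Ku$. This proves the first claim. It also bounds the conditional fourth moments of $w_i$ and $\Psi_{j,i}$. Finally, we apply it with $r=2$ to $X_i=w_i-\Psi_{j,i}w_j$, for which we can take $\rho_i=K(|\tilde y_i-y_i|+u)|w_i|$. Here $\|\rho_i\|_2\le Ku$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Backward errors]\label{lem:backward}
Under Assumption~\ref{ass:general}, $\|\tilde p_j-p_j\|_2\le Ku/\sqrt h$ if $h\ge u^2$. If the backward pass is unbiased, then $\|\tilde p_j-p_j\|_2\le Ku$ for all $h$ in~\eqref{eq:step}.
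\end{lemma}

\begin{proof}
In the deterministic case let $\hat J_k=J_k$. In the unbiased case define the matrices $\hat J_k(t,y)$ by
\[
\hat J_k^\top(a,g,\ell)=\big(\E\tilde A_k(t,y,a)+\mathbf 1_{k=0}\,\ell\,\nabla\tilde R(y),\;\E\tilde B_k(t,y,a),\;0\big),
\]
where the means are over the random bits. In both cases $|\hat J_k-J_k|\le Ku$. Form $\hat P_i$ and $\hat\Psi_{j,i}$ from $\hat J_k(t_i,\tilde y_i)$ in the same way as $P_i$ and $\Psi_{j,i}$. We have $|\tilde p_N|\le K$ and $\|\tilde p_N-p_N\|_4\le Ku$. Lemma~\ref{lem:forward}, applied to the columns of $\hat\Psi_{j,i}$, therefore gives
\begin{equation}\label{eq:Psi}
\E\big[|\hat\Psi_{j,i}|^2\mid\F_j\big]\le K,\qquad\|\hat\Psi_{j,N}^\top\tilde p_N-p_j\|_2\le Ku .
\end{equation}
Write $\tilde p_i=\hat P_i^\top\tilde p_{i+1}+r_i+r_i'$, where $r_i$ comes from the routines and $r_i'$ from $\QH$. Since $|\tilde p_{i+1}|\ge1$,
\[
|r_i|\le Ku|\Delta_i|\,|\tilde p_{i+1}|,\qquad|r_i'|\le Khu(1+|\Delta_i|)\,|\tilde p_{i+1}| .
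\]
Unrolling the recursion gives
\begin{equation}\label{eq:duhamel}
\tilde p_j=\hat\Psi_{j,N}^\top\tilde p_N+\sum_{i=j}^{N-1}\hat\Psi_{j,i}^\top(r_i+r_i').
\end{equation}
Let $\Lambda_j^2$ be the essential supremum of $\E[|\tilde p_j|^2\mid\F_j]$. Conditioning on $\F_{i+1}$, then on $\F_i$, and then on $\F_j$, we obtain
\begin{equation}\label{eq:terms}
\E\big[|\hat\Psi_{j,i}^\top r_i|^2\mid\F_j\big]\le Ku^2h\Lambda_{i+1}^2,\qquad
\E\big[|\hat\Psi_{j,i}^\top r_i'|^2\mid\F_j\big]\le Ku^2h^2\Lambda_{i+1}^2 .
\end{equation}
The triangle inequality gives $\Lambda_j\le K+Ku\sqrt h\sum_{i>j}\Lambda_i$. If $h\ge u^2$, then $Nu\sqrt h\le T$, so $\Lambda_j\le K$ by Gronwall's lemma. The sum in~\eqref{eq:duhamel} then has norm at most $Ku/\sqrt h$, and~\eqref{eq:Psi} gives the first claim.

In the unbiased case, $r_i$ has mean zero given $W$ and the bits used at indices above $i$, while $\hat\Psi_{j,i}$ depends only on $W$. The vectors $\hat\Psi_{j,i}^\top r_i$ are therefore orthogonal conditionally on $\F_j$. Now~\eqref{eq:terms} gives $\Lambda_j^2\le K+Ku^2h\sum_{i>j}\Lambda_i^2$. Hence $\Lambda_j\le K$, and the sum in~\eqref{eq:duhamel} has norm at most $Ku$.
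\end{proof}

For additive noise we must recover cancellation although the errors are not adapted. The next lemma limits how well any function of the later states can be correlated with an earlier increment. It uses the entropy inequality
\begin{equation}\label{eq:entropy}
\E_{\mathsf P}H\le\mathrm{KL}(\mathsf P\,\|\,\mathsf P_0)+\log\E_{\mathsf P_0}e^{H},
\end{equation}
valid for probability measures $\mathsf P,\mathsf P_0$ and measurable $H\ge0$; see~\cite[Chapter~4]{BLM}.

\begin{lemma}[Anticipating sums]\label{lem:anticipate}
Let Assumptions~\ref{ass:general} and~\ref{ass:additive} hold. For $0\le i<N$ let $\delta_i\in\R^d$ be a Borel function of $z_{i+1},\dots,z_N$ with $|\delta_i|\le1$. Then
\[
\Big\|\sum_{i<N}\delta_i\cdot\Delta W_i\Big\|_2\le K\Big(1+\frac u\varepsilon\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar z_0=y_0$ and $\bar z_{i+1}=\bar z_i+hf_0(t_i,\bar z_i)$, and put $X_i=z_i-\bar z_i$. By~\eqref{eq:z},
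\[
X_0=0,\qquad X_{i+1}=X_i+h\mu_i(X_i)+G_i\Delta W_i,\qquad|\mu_i(x)|\le K|x|+Ku .
\]
By~\eqref{eq:stab}, $\|X_i\|_2\le K(\varepsilon+u)$. Hence $\lambda_i=G_i^{-1}\mu_i(X_i)$ satisfies $\|\lambda_i\|_2\le K(1+u/\varepsilon)$. Define the following functions of the path $X$:
\[
\Delta B_i=G_i^{-1}(X_{i+1}-X_i),\qquad F=\sum_{i<N}\delta_i\cdot\Delta B_i .
\]
Since $\Delta B_i=\Delta W_i+h\lambda_i$, it suffices to bound $\|F\|_2$. Let $\mathsf P$ be the law of $X$, and let $\mathsf P_0$ be its law when all $\mu_i$ are set to zero. The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathsf P\,\|\,\mathsf P_0)=\frac h2\sum_{i<N}\E|\lambda_i|^2\le K(1+u/\varepsilon)^2 .
\]
By~\eqref{eq:entropy} with $H=F^2/K$, it remains to show that $\E_{\mathsf P_0}e^{F^2/K}\le2$ for some $K$.

Under $\mathsf P_0$ the $\Delta B_i$ are independent $\mathcal N(0,hI)$ vectors, and $X_{i+1}$ is Gaussian with covariance $\Sigma_{i+1}\succeq\varepsilon^2t_{i+1}I$. The conditional mean
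\[
\pi_i=\E_{\mathsf P_0}[\Delta B_i\mid X_{i+1}]=hG_i^\top\Sigma_{i+1}^{-1}X_{i+1}
\]
is centered Gaussian with covariance $h^2G_i^\top\Sigma_{i+1}^{-1}G_i\preceq(M^2h^2/t_{i+1})I$. For every $r\ge2$ it follows that
\[
\Big\|\sum_i\delta_i\cdot\pi_i\Big\|_{L^r(\mathsf P_0)}\le K\sqrt r\sum_i\frac h{\sqrt{t_{i+1}}}\le K\sqrt r .
\]
Let $\mathcal G_i=\sigma(X_i,\dots,X_N)$. The residual $\zeta_i=\Delta B_i-\pi_i$ is centered Gaussian with covariance at most $hI$. It is $\mathcal G_i$-measurable and independent of $\mathcal G_{i+1}$, while $\delta_i$ is $\mathcal G_{i+1}$-measurable. Conditioning successively on $\mathcal G_1,\mathcal G_2,\dots$ gives
\[
\E_{\mathsf P_0}\exp\Big(s\sum_i\delta_i\cdot\zeta_i\Big)\le e^{s^2T/2}\qquad\text{for all }s\in\R .
\]
Together the two estimates give $\|F\|_{L^r(\mathsf P_0)}\le K\sqrt r$ for all $r\ge2$. Expanding the exponential in a power series yields the required bound.
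\end{proof}

\begin{lemma}[Gradient error for additive noise]\label{lem:additive}
Under Assumptions~\ref{ass:general} and~\ref{ass:additive}, $\|\tilde a_i-a_i\|_4\le Ku$ and $\|\tilde g_0-g_0\|_2\le K(u+u^2/\varepsilon)$.
\end{lemma}

\begin{proof}
Only the term $k=0$ remains in~\eqref{eq:adj}. Hence $\tilde a_i$ is a Borel function of $z_i,\dots,z_N$, and $|a_i|,|\tilde a_i|\le K$. The error $e_i=\tilde a_i-a_i$ satisfies $\|e_N\|_4\le Ku$ and
\[
|e_i-e_{i+1}|\le Kh\big(|e_{i+1}|+|\tilde y_i-y_i|+u\big).
\]
Lemma~\ref{lem:forward} and Gronwall's lemma give $\|e_i\|_4\le Ku$ and $\|e_i-e_{i+1}\|_4\le Khu$.

Fix $j$ and put $H_n=\sum_{j\le i<n}\sum_{k\ge1}D_\theta f_k(t_i)^\top\Delta W_i^k$, so that $\|H_n\|_4\le K$. Then
\begin{align*}
\gamma_j-g_j={}&h\sum_{i\ge j}\big(\tilde B_0(t_i,\tilde y_i,\tilde a_{i+1})-D_\theta f_0(t_i,y_i)^\top a_{i+1}\big)+\sum_{i\ge j}(H_{i+1}-H_i)e_{i+1}\\
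&+\sum_{i\ge j}\sum_{k\ge1}\big(\tilde B_k(t_i,\tilde a_{i+1})-D_\theta f_k(t_i)^\top\tilde a_{i+1}\big)\Delta W_i^k .
\end{align*}
The first sum has $L^2$ norm at most $Ku$. So does the second, which equals $H_Ne_N+\sum_{j<i<N}H_i(e_i-e_{i+1})$. In the third sum, the coefficient of $\Delta W_i^k$ is bounded by $Ku$ and is a function of $z_{i+1},\dots,z_N$. Lemma~\ref{lem:anticipate}, applied to each component, bounds this sum by $Ku(1+u/\varepsilon)$.

Thus $\|\gamma_j-g_j\|_2\le K(u+u^2/\varepsilon)$ for all $j$. Also $\|g_j\|_2\le K$, because $p_j=\Psi_{j,N}^\top p_N$. The first inequality in~\eqref{eq:acc} now gives $\|\tilde g_0-\gamma_0\|_2\le Ku(1+u^2/\varepsilon)$, which completes the proof.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~2 is Lemma~\ref{lem:additive}. Item~3 and the second half of item~4 are Lemma~\ref{lem:backward}. The state bound is in Lemma~\ref{lem:forward}. For the forward mode, let $w_i$ be the value of $\tilde v_i$ in~\eqref{eq:tan} before $\QH$ is applied. As in~\eqref{eq:z}, these vectors satisfy the recursion of Lemma~\ref{lem:forward}. Hence $\|\tilde v_N-\Psi_{0,N}v\|_2\le Ku$. Since $|\tilde p_N|\le K$ and $\|\tilde p_N-p_N\|_4\le Ku$, the output has error at most $Ku$.

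For item~1 we use Lemma~\ref{lem:bias} on $\Omega_0$, and item~2 with the Cauchy--Schwarz inequality on its complement:
\[
\E(\tilde g_0-g_0)\ge\frac{u^2}{24\,\varepsilon}\Prob(\Omega_0)-u\,\E Z-K\Big(u+\frac{u^2}\varepsilon\Big)\Prob(\Omega_0^c)^{1/2}.
\]
By~\eqref{eq:bad}, $(u/\varepsilon)\Prob(\Omega_0^c)^{1/2}$ is bounded by an absolute constant. This proves item~1.

For sharpness we also need an example with error of order $u$. Take $dY=b\,dt+\sigma\,dW$ with $\sigma=\varepsilon$, $R=0$, and $C(y)=(1+u)y$. Here $Q(\tilde a_i)=1$ for all $i$. The computed derivative with respect to $b$ is $T$, as the sums are exact for $N\uH\le1$, and the true derivative is $(1+u)T$. So the worst-case gradient error $\mathcal E$ in item~2 is at least $u$, which settles the case $\varepsilon\ge u$. For $\varepsilon\le u$, item~1 gives $u^2/(24\varepsilon)\le\mathcal E+Ku\le(1+K)\mathcal E$.

Choosing the power of two $\varepsilon\in[u\sqrt h,2u\sqrt h)$ shows that the gradient bound in item~3 is attained. Finally, in both examples we may treat the weights as constant components of the state, and truncate the coefficients in these components too. The recursion for their adjoints is then the recursion for the gradient. Hence the adjoint bound in item~3 is attained as well.
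\end{proof}

The constant $K$ in item~1 is large, so that statement is asymptotic. The case $\alpha=1$ gives an explicit bound in standard formats.

\begin{corollary}[\texttt{bfloat16} with \texttt{float32} accumulation]\label{cor:bf16}
Let $u=2^{-8}$ and $\uH=2^{-24}$. In the untruncated Example~\ref{ex:ou} take $\alpha=1$, $b=u$, $T=1$, $h=2^{-12}$, and $\varepsilon=2^{-14}$. Then
\[
0\le\E g_0\le2^{-15}<3.1\cdot10^{-5},\qquad\text{whereas}\qquad\E\tilde g_0>0.04>10u .
\]
\end{corollary}

\begin{proof}
The exact states are $1+u+\sigma\chi_i$, where $\chi_i$ is centered with variance at most $t_i$. Hence $\E g_0=\varepsilon h\sum_{i<N}\E\chi_i^2\in[0,\varepsilon/2]$.

We have $\bar\nu=0$, and $\nu_i=0$ forces $q_i=1$ when $i<N$. So Lemma~\ref{lem:lock} gives $Q(\tilde a_i)=q_i$ for all $i<N$ on $\Omega_0$, and there $\gamma_0=W(1)+uS_{N-1}$ with $S$ as in~\eqref{eq:S}. Lemma~\ref{lem:chatter}(c) with $\kappa=1$, $\eta=1/16$, and $1/\varphi(17/16)<4.41$ gives
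\[
\E\big(W(1)+uS_{N-1}\big)\ge2^{-14}\cdot\frac{\frac{15}{16}\cdot4095-\frac18}{5.41}>0.043 .
\]
Let $\Xi=\sum_i|\Delta W_i|$, so that $\|\Xi\|_4\le85$. On $\Omega_0$ we have $|\gamma_j|\le2W^*+2u\Xi$, which has mean less than $5$. As $N\uH=2^{-12}$, the error in~\eqref{eq:acc} contributes less than $0.002$.

It remains to treat $\Omega_0^c$. For every path,~\eqref{eq:ou} gives
\[
1+|\tilde y_{i+1}|\le(1+2h)(1+|\tilde y_i|)+|\Delta W_i|,\qquad|\tilde a_i|\le(1+2h)|\tilde a_{i+1}|+2h|\tilde y_i| .
\]
Therefore $|\tilde y_i|\le23(1+\Xi)$, $|\tilde a_i|\le355(1+\Xi)$, and $|\tilde g_0|\le400(1+\Xi)^2$. Both $\tilde g_0$ and $W(1)+uS_{N-1}$ thus have $L^2$ norm below $10^7$. Since $\Prob(\Omega_0^c)\le2e^{-128}$ by~\eqref{eq:bad}, this event contributes less than $10^{-19}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined how far the step-independent bound of~\cite{CORY} extends to the Euler--Maruyama scheme~\eqref{eq:fwd}--\eqref{eq:grad}. It holds for states and forward-mode derivatives, and for gradients when the noise is additive, nondegenerate, and at least of size $u$. For weaker additive noise the sharp order is $u^2/\varepsilon$, down to $\varepsilon=u\sqrt h$, where it meets the worst case $u/\sqrt h$ for general noise.

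The error in the example is a bias, so larger batches do not reduce it. It is also invisible in the states, which remain accurate to $O(u)$. Its sign makes gradient descent shrink a noise amplitude that is already small. Theorem~\ref{thm:main} supports two remedies: round the backward pass stochastically, or, for additive noise with few diffusion parameters, differentiate with respect to those parameters in forward mode.

The results have several limitations. They are proofs without accompanying experiments, and the constants in the upper bounds depend on the dimensions. The lower bound needs a stable component whose noise is weak compared with the spacing of the low-precision numbers. We do not know whether the gradient error is $O(u)$ for uniformly elliptic multiplicative noise. The example also uses the order of operations in~\cite{CORY}, where the adjoint is cast before it is multiplied by the step. Casting the product $\tilde a_{i+1}\Delta W_i$ instead is not covered by our lower bound, and we leave open whether this always gives $O(u)$.

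\appendix
\section{Heun's Method}\label{sec:heun}

Stratonovich neural SDEs are often solved by variants of Heun's method~\cite{Kidger}. Its second stage depends on the current increment, so the mechanism above already acts in the forward pass. We take $\uH=0$ and also form the stage value exactly:
\[
\hat y_i=\tilde y_i+\sum_k\tilde f_k(\tilde y_i)\Delta_i^k,\qquad
\tilde y_{i+1}=\tilde y_i+\frac12\sum_k\big(\tilde f_k(\tilde y_i)+\tilde f_k(\hat y_i)\big)\Delta_i^k .
\]
With routines as in Example~\ref{ex:ou}, we apply this scheme on $[0,1]$ to the affine system
\[
dY^{(1)}=(1+u-Y^{(1)})\,dt+\varepsilon\circ dW,\qquad dY^{(2)}=(Y^{(1)}-1)\circ dW,\qquad Y(0)=(1+u,0).
\]
Let $y_i$ now denote the Heun iterates in exact arithmetic.

\begin{proposition}
Let $h\le1/8$, and let $\varepsilon\in[u\sqrt h,u]$ be a low-precision number. On the event $\Omega_0$ in~\eqref{eq:bad},
\[
\tilde y_N^{(2)}-y_N^{(2)}\ge\frac{u^2}{18\,\varepsilon}-uZ,
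\]
where $\|Z\|_2$ is bounded by an absolute constant.
\end{proposition}

\begin{proof}
Starting from $x_0=0$, define
\[
\bar x_i=x_i-s_i,\qquad\hat x_i=\bar x_i+\kappa\xi_i,\qquad x_{i+1}=\hat x_i+\tfrac12(s_i-\hat s_i),
\]
where $s_i$ and $\hat s_i$ are the signs of $x_i$ and $\hat x_i$, with sign $-1$ at zero. The drift $-(s_i+\hat s_i)/2$ of $x_i$ equals $0$ or $-s_i$. As in Lemma~\ref{lem:chatter}(a), it follows that $h|x_i|$ and $h|\hat x_i|$ are at most $2h+1/2\le3/4$ on $\Omega_0$. Hence, on $\Omega_0$,
\[
\tilde y_i^{(1)}=1+u+hux_i,\qquad\hat y_i^{(1)}=1+u+hu\hat x_i,\qquad\tilde y_N^{(2)}=\frac u2\sum_{i<N}(2+s_i+\hat s_i)\Delta W_i .
\]
Let $\beta_i=2\varphi(\bar x_i/\kappa)$. By~\eqref{eq:gauss}, the last expression equals $\frac12u\sqrt h\sum_i\beta_i$ plus a martingale of norm at most $2u$.

If $|x_i|\ge1$, then $\Prob(\hat s_i\ne s_i\mid\F_i)\le\frac12e^{-\bar x_i^2/(2\kappa^2)}\le\beta_i$. Otherwise $\beta_i\ge2\varphi(1)>1/3$. So this probability is always at most $3\beta_i$. The argument for~\eqref{eq:tanaka} with $\eta=0$ gives $\E[|\hat x_i|\mid\F_i]\le|x_i|-1+(\kappa+5)\beta_i$. Therefore
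\[
\E\big[|x_{i+1}|\mid\F_i\big]\le|x_i|-1+9\kappa\beta_i .
\]
The conditional variance of $|x_{i+1}|$ is at most $(\kappa+1)^2\le4\kappa^2$. Summing over $i$ gives $\sum_i\beta_i\ge N/(9\kappa)-U$ with $\|U\|_2\le\sqrt N$. The resulting main term is $u\sqrt h\,N/(18\kappa)=u^2/(18\varepsilon)$.

In exact arithmetic, $w_i=y_i^{(1)}-1-u$ satisfies $w_{i+1}=(1-h+h^2/2)w_i+(1-h/2)\varepsilon\Delta W_i$, so $\|w_i\|_2\le\varepsilon$. Hence
\[
y_N^{(2)}=\sum_{i<N}\big(u+(1-h/2)w_i+\tfrac12\varepsilon\Delta W_i\big)\Delta W_i
\]
has $L^2$ norm at most $u+2\varepsilon\le3u$. Collecting the terms of order $u$ in $uZ$ completes the proof.
\end{proof}

\end{document}
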